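# A Short Proof That Unlearning Helps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner is *decisive* if it never comes back to a language that it has conjectured and then given up. Baliga, Case, Merkle, Stephan and Wiehagen proved that some class of r.e. languages is explanatorily (**EX**) learnable from text although no decisive computable learner learns it from text, even in the weaker behaviourally correct (**BC**) sense.

This note gives a short, self-contained proof of their theorem. The separating class is defined explicitly and without reference to learners. The inequality $1+2+\dots+2^{e-1}<2^e$ replaces the inductive priority construction, and the learner to be refuted is never modified or brought into a normal form.

Mathematical Subject Classification: 03D25, 03D80, 68T05

## 1 Introduction

In Gold's model [5], a machine reads the elements of a language one by one and keeps proposing grammars for it. **EX**-learning requires the proposals to settle on one correct grammar. **BC**-learning [3, 8] requires only that almost all of them be correct. It may seem wasteful for a learner to discard a hypothesis and later adopt an equivalent one, and Osherson, Stob and Weinstein [7] asked whether an **EX**-learner can always avoid this.

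Fulk, Jain and Osherson [4] showed that such returns cannot always be avoided in **BC**-learning. Baliga, Case, Merkle, Stephan and Wiehagen [1, Theorem 7] then answered the original question in a strong form: there is an **EX**-learnable class which is not even decisively **BC**-learnable. Their proof has two parts. The first rebuilds a decisive learner for a suitable class so that it never conjectures $\mathbb N$. The second diagonalizes against such learners by an inductive construction relative to the halting problem. Kötzing and Palenta [6] later reproved the separation for **EX**-learning by what they describe as a priority argument. Carlucci, Jain, Kinber and Stephan [2] studied the related restriction that forbids only returns to incorrect hypotheses.

The present paper proves the full theorem of [1] (Theorem 5 below). Three ideas are taken from that work.

- A language is recognized in the limit by its least nonelement, with the halting problem as an auxiliary oracle.
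- A learner is trapped when the class contains both the data it has seen and the strictly larger language it conjectures on those data.
- A decisive learner can be driven away from the conjecture $\mathbb N$ for good.

The simplification lies in how the trap is set. We make the class so rich that *every* recursive sequence of languages, whose $k$-th member contains $0,\dots,k-1$ and differs from $\mathbb N$, has a member in the class (Claim 2). This property is modelled on Post's simple sets [9]. It follows from the pigeonhole principle, by an effective form of the folklore argument that countably many infinite sets have distinct representatives. We use it twice, first to make the learner overgeneralize and then to catch one of its overgeneralizations. The finite sets needed for the trap all come from one bound of busy beaver type [10].

Section 2 contains the definitions and two elementary remarks, and Section 3 contains the proof. Section 4 compares it with the original proof and records a by-product on U-shaped learning.

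## 2 Learners and Decisiveness

Let $\varphi_0,\varphi_1,\dots$ be an acceptable numbering of the partial-recursive functions, let $W_i$ be the domain of $\varphi_i$, and let $K$ be the halting problem. A *language* is an r.e. subset of $\mathbb N$.

A *string* is a finite sequence over $\mathbb N\cup\{\#\}$, and $\mathrm{rng}(\sigma)$ is the set of numbers occurring in the string $\sigma$. We write $\sigma\preceq\tau$, and call $\tau$ an *extension* of $\sigma$, if $\sigma$ is a prefix of $\tau$; equality is allowed. A *text* for $L$ is an infinite sequence over $\mathbb N\cup\{\#\}$ in which exactly the numbers in $L$ occur. A *learner* $M$ is a recursive function from strings to indices. It *conjectures* the language $W_{M(\sigma)}$ on $\sigma$.

**Definition 1.** *A learner $M$* **BC**-learns *a class $\boldsymbol C$ iff, for each $L\in\boldsymbol C$ and each text for $L$, it conjectures $L$ on almost all prefixes of that text. It* **EX**-learns *$\boldsymbol C$ iff, in addition, on each such text its output is eventually constant.*

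**Definition 2.** *A learner $M$ is* decisive *iff no strings $\sigma\preceq\sigma'\preceq\sigma''$ satisfy $W_{M(\sigma)}=W_{M(\sigma'')}\neq W_{M(\sigma')}$.*

The proof needs only the following two standard facts.

**Remark 3.** Suppose that $M$ **BC**-learns $\boldsymbol C$ and $\mathrm{rng}(\sigma)\subseteq L\in\boldsymbol C$. Then $M$ conjectures $L$ on some extension of $\sigma$ whose range is contained in $L$.

To see this, continue $\sigma$ to a text for $L$ and take a long enough prefix.

**Remark 4.** For each partial $K$-recursive function $h$ there is a total recursive function $(n,t)\mapsto h_t(n)$ such that, whenever $h(n)$ is defined, $h_t(n)=h(n)$ for almost all $t$.

This is one direction of Shoenfield's Limit Lemma [11]. To compute $h_t(n)$, run the oracle program for $h(n)$ for $t$ steps, using as oracle the part of $K$ enumerated in $t$ steps, and output $0$ if it has not halted. A halting computation asks only finitely many questions, and for large $t$ all of them are answered correctly.

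## 3 A Class Without Decisive Learners

**Theorem 5** (Baliga, Case, Merkle, Stephan and Wiehagen [1])**.** *Some class of languages has an* **EX***-learner from text but no decisive* **BC***-learner from text.*

Every **EX**-learner for a class is also a **BC**-learner for it. So the theorem yields both the answer to the question in [7] and the separation in [4].

**Corollary 6.** *Requiring decisiveness reduces the power of* **EX***-learning from text, and also that of* **BC***-learning from text.*

**Proof of the theorem.** As in [1], let $\mathrm{id}(L)$ be the least number outside $L$, with $\mathrm{id}(\mathbb N)=\infty$. For all $e$ and $n$, put

$$
\begin{aligned}
b(n)&=\max\bigl(\{0\}\cup\{\varphi_d(k): d,k\le n\text{ and }\varphi_d(k)\text{ is defined}\}\bigr),\\
O(e,n)&=\{\varphi_e(k): k\le n,\ \varphi_e(k)\text{ is defined and }\mathrm{id}(W_{\varphi_e(k)})=n\}.
\end{aligned}
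$$

Call a finite set $D$ *small* if none of its elements exceeds $b(\mathrm{id}(D))$. Let $B_e$ consist of the $2^e$ least numbers $n$ with $O(e,n)\ne\emptyset$, or of all such numbers if there are fewer. Put

$$
g(n)=\min O(e,n)\quad\text{for the least $e$ with }n\in B_e,
$$

and leave $g(n)$ undefined if there is no such $e$. Note that $\mathrm{id}(W_{g(n)})=n$ whenever $g(n)$ is defined. The class is

$$
\boldsymbol C=\{D: D\text{ is small}\}\ \cup\ \{W_{g(n)}: g(n)\text{ is defined}\}.
$$

*Claim 1. The class $\boldsymbol C$ has an* **EX***-learner.*

Whether $\mathrm{id}(W_i)=n$ is settled by asking which of $0,\dots,n$ lie in $W_i$. So with oracle $K$ one can compute $b(n)$, list the finite set $O(e,n)$, and decide from $O(e,0),\dots,O(e,n)$ whether $n\in B_e$. Thus $b$ is $K$-recursive and $g$ is partial $K$-recursive. Let $b_t$ and $g_t$ be their approximations from Remark 4.

Given a string of length $t$ with range $D$, the learner computes $n=\mathrm{id}(D)$. If no element of $D$ exceeds $b_t(n)$, it outputs an index for $D$ that depends only on $D$. Otherwise it outputs $g_t(n)$.

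On a text for $L\in\boldsymbol C$, eventually $n=\mathrm{id}(L)$ and $b_t(n)=b(n)$. If $L$ is small, then eventually $D=L$, and the learner converges to its index for $L$. If $L$ is not small, then $L=W_{g(n)}$ and $L$ has an element above $b(n)$. Once that element has appeared, the learner outputs $g_t(n)$, which converges to $g(n)$.

*Claim 2. If $f$ is a total recursive function with $k\le\mathrm{id}(W_{f(k)})<\infty$ for all $k$, then $W_{f(k)}\in\boldsymbol C$ for some $k$.*

Let $f=\varphi_e$. For each $k$ we have $f(k)\in O(e,n)$, where $n=\mathrm{id}(W_{f(k)})\ge k$. Hence $O(e,n)$ is nonempty for infinitely many $n$, and

$$
|B_e|=2^e>\sum_{d<e}2^d\ge\sum_{d<e}|B_d|.
$$

So some $n\in B_e$ lies in no $B_d$ with $d<e$. For this $n$, the index $g(n)$ belongs to $O(e,n)$ and is therefore a value of $f$.

*Claim 3. No* **BC***-learner for $\boldsymbol C$ is decisive.*

Let $M$ be a **BC**-learner for $\boldsymbol C$. For any $j$, apply Claim 2 to a recursive $f$ with $W_{f(k)}=\mathbb N\setminus\{j+k\}$. This shows that $\boldsymbol C$ contains $\mathbb N\setminus\{n\}$ for arbitrarily large $n$. By Remark 3,

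$$
\text{each string has an extension $\sigma$ with }\mathrm{rng}(\sigma)\subsetneq W_{M(\sigma)}=\mathbb N\setminus\{n\}\text{ for some }n. \tag{1}
$$

*Case 1. Each string has an extension on which $M$ conjectures $\mathbb N$.* Take a string on which $M$ conjectures $\mathbb N$. Extend it by (1) so that $M$ conjectures some $\mathbb N\setminus\{n\}$, and extend it again so that $M$ conjectures $\mathbb N$. Thus $M$ is not decisive.

*Case 2. There is a string $\tau$ such that $M$ conjectures $\mathbb N$ on no extension of $\tau$.* For each $k$, applying (1) to $\tau$ followed by $0,1,\dots,k$ shows that there is a string $\sigma_k$ with

$$
\tau\preceq\sigma_k\quad\text{and}\quad\{0,\dots,k\}\subseteq\mathrm{rng}(\sigma_k)\subsetneq W_{M(\sigma_k)}. \tag{2}
$$

Condition (2) is r.e. in $k$ and $\sigma_k$. Taking the first string found, we may assume that $k\mapsto\sigma_k$ is recursive.

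Let $m$ be an index of the function $k\mapsto\max\mathrm{rng}(\sigma_k)$. For $k\ge m$ we have $m\le k<\mathrm{id}(\mathrm{rng}(\sigma_k))$, and so $\varphi_m(k)\le b(\mathrm{id}(\mathrm{rng}(\sigma_k)))$. That is, $\mathrm{rng}(\sigma_k)$ is small for all $k\ge m$.

By (2) and the choice of $\tau$, the function $f(k)=M(\sigma_{m+k})$ satisfies the hypothesis of Claim 2. Hence, for some $\sigma=\sigma_{m+k}$, both $D=\mathrm{rng}(\sigma)$ and $L=W_{M(\sigma)}$ belong to $\boldsymbol C$, and $D\subsetneq L$. By Remark 3, $M$ conjectures $D$ on some extension $\sigma'$ of $\sigma$ with $\mathrm{rng}(\sigma')\subseteq D\subseteq L$. By Remark 3 again, $M$ conjectures $L$ on some extension $\sigma''$ of $\sigma'$ with $\mathrm{rng}(\sigma'')\subseteq L$. The strings $\sigma\preceq\sigma'\preceq\sigma''$ show that $M$ is not decisive.

Claims 1 and 3 prove the theorem. □

**Remark 7.** The proof also covers two variants of the definitions.

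First, $M$ may be partial-recursive. If "$M$ conjectures $L$ on $\sigma$" is understood to include that $M(\sigma)$ is defined, then Remark 3 remains true and (2) remains r.e.

Second, it is enough to forbid returns to *incorrect* hypotheses on texts for languages *in the class*, the kind of restriction considered in [2]. In either case of Claim 3, the three strings are prefixes of a text for $\mathbb N\setminus\{n\}$ for every large $n$. We can choose $n$ so that this language is in $\boldsymbol C$ and differs from the repeated conjecture.

## 4 Summary and Discussion

The following table matches the components of the original proof with their replacements.

| In [1] | Here |
|---|---|
| A decisive learner is rebuilt so as to avoid $\mathbb N$ (Theorem 6, resting on Remarks 3, 4 and 5 there). | The case distinction in Claim 3; no learner is built. |
| The learner is delayed to make it primitive recursive, and the delay must be shown to preserve decisiveness. | Not needed. |
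| A one-to-one function $G$ with $K$-recursive domain is defined by induction, and each learner is shown to be served eventually. | The explicit function $g$ and one count (Claim 2). |
| The sets $\mathbb N\setminus\{n\}$ are added where $G$ is undefined, and a growth condition leaves infinitely many such places. | A special case of Claim 2. |
| The finite sets are extracted from the behaviour of each learner. | The single bound $b$. |

The definition of $g$ still breaks ties in favour of the least $e$. However, $B_e$ depends on $\varphi_e$ alone, so there are no stages and no record of which requirements have already been met.

The case distinction gives one further piece of information. Following [1], call $M$ *non U-shaped on* $\boldsymbol C$ if, on texts for languages in $\boldsymbol C$, it never passes from a correct conjecture to an incorrect one and back. Call $M$ *second-time decisive* if there is no chain of five strings on which it conjectures some language, a different one, the first again, a different one, and the first once more. Every **EX**-learnable class has a non U-shaped **EX**-learner [1, Theorem 20], and also a second-time decisive **EX**-learner [1, Proposition 16]. For the class above, no single learner has both properties.

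**Corollary 8.** *Let $\boldsymbol C$ be the class from the proof of Theorem 5, and let $M$ be a* **BC***-learner for $\boldsymbol C$ which is non U-shaped on $\boldsymbol C$. Then, for each $r$, there is a string along which $M$ abandons and returns to the conjecture $\mathbb N$ at least $r$ times. In particular, $M$ is not second-time decisive.*

**Proof.** In Case 2 of Claim 3, the strings $\sigma,\sigma',\sigma''$ are prefixes of a text for $L\in\boldsymbol C$, and $M$ conjectures $L,D,L$ on them. This is a U-shape, so $M$ must fall under Case 1. Repeating the two extensions of that case $r$ times gives the required string. □

The non U-shaped learners constructed in [1] for classes not containing $\mathbb N$ use $\mathbb N$ as a fallback conjecture. Corollary 8 shows that, for the class $\boldsymbol C$, every non U-shaped learner has to resort to this same conjecture, with no bound on the number of returns.
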